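# Minimax Inference on the Information Gain of Modalities in Multimodal Cox Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected relative entropy measures how much one modality adds to a regression model. We study it in the Cox model, without assuming sparse coefficients or normal covariates. We prove that, for every sub-Gaussian covariate distribution, the Cox coefficients and the law of the linear predictor are determined by the covariance matrix and the covariate means over the risk sets. The total information is a Lipschitz function of a quadratic kernel built from these quantities, with a dimension-free constant. For $n$ subjects and $p$ covariates with known mean and covariance, this yields rank-based estimators with error $\sqrt{n+p}/n$. They estimate the total information, the gain of a large modality over smaller ones, and each modality's contribution to the variance of the log hazard. This rate is minimax optimal, and it persists under independent censoring with sufficient follow-up. With short follow-up, $p=o(n^2)$ remains the sharp condition for consistency.

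## 1 Introduction

Studies of disease progression often record several kinds of measurements on each subject, such as clinical variables, genotypes and brain images, and then follow the subject until an event occurs. Before an expensive modality is adopted, one wants to know how much it adds to the others. Ideally this can be learned from a sample far too small to fit a model containing that modality.

For generalized linear models, Jin, Wu and Li (2026) measure the added information by the expected relative entropy (ERE) between the full model and a working model without the modality. Their estimator requires sparse, marginally detectable signals. They stress that the ERE is more complicated than a quadratic functional, and they leave the Cox model as an open direction. We ask how many subjects are needed in the Cox model when the signal may be dense and the covariate distribution is unknown.

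Information measures for survival data go back to Kent and O'Quigley (1988); see also O'Quigley, Xu and Stare (2005). That work concerns fixed dimension. In high dimensions, Fang, Ning and Liu (2017) give inference on coefficients of sparse Cox models. Ye, Zhang and Zhou (2022) analyze the partial likelihood estimator for normal covariates when $p$ is a fraction of $n$.

More is known in linear regression. With known covariance, the explained variance can be estimated at the optimal rate $\sqrt{n+p}/n$ without sparsity (Dicker, 2014; Verzelen and Gassiat, 2018) or normality (Kong and Valiant, 2018). The corresponding results for nonlinear models use a normal linear predictor, which reduces the problem to one variance parameter. Kong and Valiant (2018) assume normal covariates in logistic regression. Chen, Liu and Mukherjee (2024) treat generalized linear models with normal covariates, or under conditions that make the linear predictor asymptotically normal. General debiasing methods avoid normality, but their root-$n$ guarantees require dimension $o(n)$ (Chang and Kuchibhotla, 2026).

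In this article, we show that the linear-model rate holds in the Cox model for every sub-Gaussian covariate distribution, although the target depends on the entire law of the linear predictor. The reason is a characterization of the Cox model that appears to be new. Lack of memory gives an equation for the baseline hazard that involves only arithmetic means of the linear predictor over risk sets. The solution map of this equation has a doubly stochastic Jacobian, so alternating it with least squares is a contraction.

Several ingredients have precedents. The risk-set means carry the same information as the inverse regression curve of Li (1991), which identifies the direction of the coefficients under a linearity condition on the covariates. We need no such condition and also recover the scale. Alternating a transformation with least squares is the idea of Breiman and Friedman (1985). Our equation is a form of the Stein identity for an infinitely divisible law (Arras and Houdré, 2019), and the contraction argument is related to Crandall and Tartar (1980).

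Section 2 defines the targets and estimators. Section 3 gives the identification theorem, the minimax rate and the results under censoring. Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Expected Relative Entropy

### 2.1 Model Setup

Let $x=(x_1^T,\dots,x_M^T)^T\in\mathbb R^p$ have mean zero and invertible covariance matrix $\Sigma$. Modality $x_m$ has dimension $p_m$. The remaining variables $x_{-m}$ have dimension $p_{-m}$ and covariance $\Sigma_{-m}$.

Given $x$, the event time $T\in(0,\tau)$, $\tau\le\infty$, has hazard $\lambda_0(t)e^{\eta}$, where $\eta=x^T\beta$. The baseline hazard is positive and unknown, and its integral $\Lambda$ maps $(0,\tau)$ onto $(0,\infty)$. Equivalently,
$$Y:=\log\Lambda(T)=G-\eta,\tag{1}$$
where $e^G$ is standard exponential and independent of $x$. Thus $EG=-\gamma$, with $\gamma$ Euler's constant.

Let $F$, $q$ and $Q$ be the distribution function, density and quantile function of $Y$. The uniform variable $U=F(Y)$ is the population rank of $T$. When $\eta$ has law $\pi$, write $Q_\pi$ for $Q$ and put
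$$\mathcal I(\pi)=\operatorname{Ent}(G-\eta)-\operatorname{Ent}(G),$$
where $\operatorname{Ent}$ is differential entropy. This is the mutual information between $T$ and $x$.

Let $p_{\theta,b}(t\mid x_{-m})$ be the possibly defective density with hazard $b(t)\exp(\theta^Tx_{-m})$. In analogy with Jin, Wu and Li (2026), define the ERE of modality $m$ by
$$H_m=2\inf_{\theta,b}E\log\frac{p(T\mid x)}{p_{\theta,b}(T\mid x_{-m})}.\tag{2}$$
The reduced model need not be correct. Write $H_{\rm all}$ for the ERE of all covariates together.

**Proposition 1.** *Suppose that $x$ is sub-Gaussian, and let*
$$\ell(\theta)=-\int_0^1\log E\{\exp(\theta^Tx_{-m})\mid U>u\}\,du.\tag{3}$$
*Then $H_{\rm all}=2\mathcal I(\pi)$ and $H_m=H_{\rm all}-2\sup_\theta\ell(\theta)$.*

We also study two related measures. Let $\xi$ be the residual of $\eta$ after linear projection on $x_{-m}$, and put
$$\sigma^2_{m|-m}=\operatorname{Var}(\xi),\qquad H_m^\circ=2E\log\frac{p(T\mid x)}{p(T\mid x_{-m})}.$$
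The first underlies the approximate measure of Kent and O'Quigley (1988), and is the analogue of the modality contribution of Li and Li (2022). The second is twice the conditional mutual information, and $0\le H_m^\circ\le H_m$.

**Example 1 (Linearly linked modalities).** Suppose that $\xi$ is independent of $x_{-m}$. This holds if $x_m$ is a linear function of $x_{-m}$ plus independent noise. By (1), $H_m^\circ=2\mathcal I(\text{law of }\xi)$. For normal covariates, $H_m^\circ=2\iota(\sigma^2_{m|-m})$, where $\iota(s)=\mathcal I(N(0,s))$. Since $G$ has Fisher information one, de Bruijn's identity gives $0\le\iota'\le1/2$.

**Example 2 (Non-normal covariates).** If $\eta=\pm\sigma$ with equal probabilities, then $H_{\rm all}\le2\log2$. If $\eta\sim N(0,\sigma^2)$, then $H_{\rm all}\to\infty$ as $\sigma\to\infty$. Hence the ERE is not a function of $\beta$ and $\Sigma$.

### 2.2 Estimation of the Expected Relative Entropy

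Define
$$a(u)=E(x\,1\{U>u\}),\qquad \Gamma(u,v)=a(u)^T\Sigma^{-1}a(v).\tag{4}$$
Thus $a(u)/(1-u)$ is the mean covariate among those still at risk after a fraction $u$ has failed. Define $\Gamma_{-m}$ in the same way from $x_{-m}$ and $\Sigma_{-m}$.

**Proposition 2.** *If $x$ is sub-Gaussian, then*
$$\beta=-\Sigma^{-1}\int a\,dQ,\qquad \sigma^2_{m|-m}=\iint(\Gamma-\Gamma_{-m})\,dQ\,dQ.\tag{5}$$
*Moreover, for $0\le u<1$, with $e^{Q(0)}=0$,*
$$\int_u^1\log\big(e^{Q(v)}-e^{Q(u)}\big)\,dv+\gamma(1-u)=-\beta^Ta(u)=\int_0^1\Gamma(u,v)\,dQ(v).\tag{6}$$

Equation (6) is a closed equation for $Q$ in which the covariates enter only through $\Gamma$. We solve a discrete version of it.

Identify $h\in\mathbb R^n$ with the step function equal to $h_i$ on $((i-1)/n,i/n]$. Put $\omega(u)=\{u(1-u)\}^{1/3}$ and $\phi_u(v)=1\{v>u\}-(1-u)$. For a scalar or vector function $f$ on $(0,1)$, define
$$Jf(u)=\int_0^1\phi_u f,\qquad \|f\|_-=\sup_{0<u<1}\frac{|Jf(u)|}{\omega(u)},\qquad \|f\|_+=\int\omega\,|df|.\tag{7}$$
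Both seminorms ignore additive constants. Since $\omega$ is concave, for a step function the supremum can be restricted to the points $i/n$.

Consider first $n\ge2$ independent uncensored observations. Let $x_{(1)},\dots,x_{(n)}$ be the covariates in order of increasing event time.

*Step 1.* For $1\le i,j<n$, compute
$$\hat\Gamma_{ij}=\frac1{n^2}\sum_{k\ne l}\phi_{i/n}(k/n)\,\phi_{j/n}(l/n)\,x_{(k)}^T\Sigma^{-1}x_{(l)}.\tag{8}$$
Compute $\hat\Gamma_{-m,ij}$ in the same way from $x_{-m}$.

*Step 2.* For $z\in\mathbb R^n$, let $\mathcal R(z)$ be the strictly increasing vector $h$ that solves
$$\sum_{j>i}\log(e^{h_j}-e^{h_i})=\sum_{j>i}z_j,\qquad i=0,\dots,n-1,\tag{9}$$
where $e^{h_0}=0$. Let $\hat Z(h)$ be the mean-zero vector with
$$J\hat Z(h)(i/n)=\sum_{j<n}\hat\Gamma_{ij}(h_{j+1}-h_j),\qquad 1\le i<n.$$
Let $\mathcal H$ be the set of nondecreasing mean-zero vectors with $\|h\|_+\le B$. Starting at $h^{(0)}=0$, iterate
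$$h^{(k+1)}\in\arg\min_{h\in\mathcal H}\big\|h-\mathcal R\{\hat Z(h^{(k)})\}\big\|_-.\tag{10}$$
Let $\hat h$ be the result after $\lceil\log^2n\rceil$ iterations. Each iteration solves $n$ monotone scalar equations and one linear program.

*Step 3.* Let $\mathcal M$ be the set of mean-zero laws on $\mathbb R$ whose $L^k$ norms are at most $K^2\sqrt k$ for all $k\ge2$. Choose $\hat\pi\in\mathcal M$ to minimize $\|Q_\pi-\hat h\|_-$ to within $1/n$. Let $\ell_n(\theta)$ be $1/n$ times the log partial likelihood ratio of the reduced model against $\theta=0$. Set
$$\begin{gathered}\hat H_{\rm all}=2\mathcal I(\hat\pi),\qquad \hat H_m=\big\{\hat H_{\rm all}-2\sup_\theta\ell_n(\theta)\big\}_+,\\ \hat\sigma^2_{m|-m}=\sum_{i,j<n}(\hat\Gamma_{ij}-\hat\Gamma_{-m,ij})(\hat h_{i+1}-\hat h_i)(\hat h_{j+1}-\hat h_j).\end{gathered}\tag{11}$$

Here $K$ is the constant in the conditions of Section 3, and $B$ is a sufficiently large constant depending only on $K$. The procedure never estimates $\beta$. Its stability comes from the next result, in which $\|\cdot\|_k$ is the $L^k(0,1)$ norm.

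**Proposition 3.** *The map $\mathcal R$ is well defined and smooth on $\mathbb R^n$. It preserves the mean, and its Jacobian is doubly stochastic. For all $z,z'$ and $1\le k\le\infty$,*
$$\|\mathcal R(z)-\mathcal R(z')\|_k\le\|z-z'\|_k,\qquad \|\mathcal R(z)-\mathcal R(z')\|_-\le\|z-z'\|_-.$$

## 3 Theoretical Results

We write $|\cdot|$ for the Euclidean norm, and also use $\|\cdot\|_k$ for the $L^k$ norm of a random variable. For a kernel, let $\|\Gamma\|_\omega=\sup_{u,v}|\Gamma(u,v)|/\{\omega(u)\omega(v)\}$. Fix $K\ge2$. Positive constants $c,C$ depend only on $K$ and may change from line to line. Put
$$\epsilon_n=\sqrt{n+p}\,/\,n.$$

**Condition 1.** $Ex=0$, $\Sigma$ is known, and $\|v^Tx\|_k\le K\sqrt k\,\|v^Tx\|_2$ for all $v\in\mathbb R^p$ and $k\ge2$.

**Condition 2.** $\beta^T\Sigma\beta\le K^2$.

**Condition 3.** The function $\ell$ has a maximizer $\theta_0$ with $\theta_0^T\Sigma_{-m}\theta_0\le K^2$.

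Condition 1 permits discrete and dependent covariates, and places no bound on the condition number of $\Sigma$. Condition 2 bounds the total signal, which may be spread over the coordinates in any way. Condition 3 is needed only for $H_m$.

**Theorem 1.** *Consider two Cox models satisfying Conditions 1 and 2, possibly of different dimensions, and mark the second with a tilde. Then*
$$\|Q-\tilde Q\|_-+|H_{\rm all}-\tilde H_{\rm all}|\le C\|\Gamma-\tilde\Gamma\|_\omega,$$
$$|\sigma^2_{m|-m}-\tilde\sigma^2_{m|-m}|\le C\big(\|\Gamma-\tilde\Gamma\|_\omega+\|\Gamma_{-m}-\tilde\Gamma_{-m}\|_\omega\big).$$
*In particular, $\Sigma$ and $a$ determine $\beta$ and the law of $\eta$. Together with the marginal law of $T$, they also determine $\Lambda$.*

Each block of $a$ involves the outcome and one modality. Each block of $\Sigma$ involves at most two modalities and no outcome. The joint Cox model is therefore identified from these two-way distributions alone.

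Theorem 1 reduces the problem to estimating a quadratic functional, which gives the main result.

**Theorem 2.** *Under Conditions 1 and 2, for all $n\ge2$, $p$ and $m$,*
$$E|\hat H_{\rm all}-H_{\rm all}|+E|\hat\sigma^2_{m|-m}-\sigma^2_{m|-m}|\le C\epsilon_n.$$
*If Condition 3 also holds, then*
$$E|\hat H_m-H_m|\le C(\epsilon_n+p_{-m}/n).$$
*If $\Sigma$ is replaced in Step 1 by a matrix $\Sigma'$ that is independent of the sample and satisfies $(1-\zeta)\Sigma\preceq\Sigma'\preceq(1+\zeta)\Sigma$, with $\zeta\le1/2$, then the bounds increase by at most $C\zeta$.*

The last statement allows $\Sigma$ to be estimated from subjects whose outcomes are unknown. The next theorem shows that the rate cannot be improved even for normal covariates.

**Theorem 3.** *Fix $\Sigma$, and consider the models with $x\sim N(0,\Sigma)$ that satisfy Conditions 1–3. Let $\Psi$ be any of $H_{\rm all}$, $H_m$, $H_m^\circ$ and $\sigma^2_{m|-m}$. Then*
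$$\inf_{\hat\Psi}\sup E|\hat\Psi-\Psi|\ge c\min\{1,\sqrt{n+p_m}/n\}.$$
*For $\alpha<1/2$, the same bound, with $c$ depending on $\alpha$, holds for the maximal expected length of any interval with uniform coverage $1-\alpha$.*

For $H_{\rm all}$ we may treat $x$ as a single modality. Since the targets are bounded, the minimax rate is therefore $\min(1,\epsilon_n)$ in each of these cases:

- for $H_{\rm all}$, always;
- for $H_m$, whenever $p_{-m}\le\sqrt{n+p_m}$;
- for $\sigma^2_{m|-m}$, whenever $p_m$ is of the same order as $p$.

In these cases root-$n$ estimation is possible exactly when $p=O(n)$, and consistent estimation exactly when $p=o(n^2)$. By Example 1, the result for $\sigma^2_{m|-m}$ carries over to $H_m^\circ$ for normal covariates.

We now allow censoring. We observe $x$, $\min(T,T^c)$ and $1\{T\le T^c\}$, where $T^c$ is independent of $(x,T)$ and has an unknown survival function $S_c$. The targets still refer to $T$, so they do not depend on the study design.

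**Condition 4.** $S_c(t)\ge1/K$ for all $t<\tau$.

**Condition 5.** $S_c(t_0)\ge1/K$, where $P(T\le t_0)=1/K$.

Condition 4 is a sufficient follow-up assumption. Condition 5 lets the study end after only a small fixed fraction of the subjects have failed.

**Theorem 4.** *Assume Conditions 1 and 2, and Condition 3 for statements about $H_m$.*

*(a) Under Condition 4, for each $\alpha>0$ there are estimators of $H_{\rm all}$ and $\sigma^2_{m|-m}$ with error at most $C_\alpha\epsilon_n$, and an estimator of $H_m$ with error at most $C_\alpha(\epsilon_n+p_{-m}/n)$, with probability at least $1-\alpha$.*

*(b) Under Condition 5, if $p=o(n^2)$, then $H_{\rm all}$ and $\sigma^2_{m|-m}$ have uniformly consistent estimators. So does $H_m$ if $p_{-m}$ is fixed. So does $H_m^\circ$ over the models in which $\xi$ is independent of $x_{-m}$.*

The last statement allows every modality to be non-normal and to have many more variables than there are subjects.

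By Markov's inequality, $\hat H_m\pm C\alpha^{-1}(\epsilon_n+p_{-m}/n)$ has coverage at least $1-\alpha$ for every value of $H_m$, including zero. Theorem 4(a) gives the corresponding interval for censored data. By Theorem 3, these lengths are minimax optimal in order when $p_{-m}\le\sqrt{n+p_m}\le n$. Intersecting with $[0,\infty)$ and applying $s\mapsto1-e^{-s}$ gives an interval for the pseudo-$R^2$.

Some information about $\Sigma$ is necessary. If $p_m=1$ and $\eta=x_m$, then $\sigma^2_{m|-m}$ is the noise variance in the linear regression of $x_m$ on $x_{-m}$, and $T$ adds no information about it. With unknown covariance, this cannot be estimated consistently when $p\ge n^{1+c}$ (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Lu (2026) gives related lower bounds for coefficients when $p$ is proportional to $n$.

## 4 Discussion

In the minimax sense, the information in a Cox model is no harder to estimate than the explained variance in a linear model. The sample size needed to measure the value of a large modality grows as the square root of its dimension, for any sub-Gaussian covariate distribution with known mean and covariance.

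Several questions remain open. We do not claim that the term $p_{-m}/n$ is sharp. Our intervals have optimal order but conservative constants, and we have neither derived a limit law nor studied numerical performance. Under short follow-up we prove consistency without a rate. The argument also requires a correct full model and censoring that is independent of the covariates.

# Supplementary Materials

## S1 Proofs

Replace $x_{-m}$ by $\Sigma_{-m}^{-1/2}x_{-m}$, and $x_m$ by its standardized linear residual on $x_{-m}$. This changes none of the targets, kernels or estimators. We may therefore assume $\Sigma=I$, so that $\sigma^2_{m|-m}=|\beta_m|^2$.

Direct calculation gives $\|\phi_u\|_2\le\|\phi_u\|_3\le\omega(u)$ and $|\phi_u(v)|\omega(v)\le\omega(u)$. Hence
$$\|f\|_-\le\|f\|_2,\qquad \|f\|_-\le\int|f|/\omega.\tag{S1}$$
For $f,g\in L^2$ with $\|g\|_+<\infty$, integration by parts gives
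$$\int\Big(f-\int f\Big)g=\int Jf\,dg,\qquad \Big|\int Jf\,dg\Big|\le\|f\|_-\|g\|_+.\tag{S2}$$
The boundary terms vanish because $|Jf|=O(\omega^{3/2})$ and $|g|=O(1/\omega)$. For nondecreasing $g\in L^4$,
$$\|g\|_-\le\|g\|_+=-\int\omega'g\le C\|g\|_4.\tag{S3}$$
The first inequality is (S2) with $f=\phi_u$, and the last uses $\omega'\in L^{4/3}$.

Let $\mu(u)=E(x\mid U=u)$, so that $\int\mu=0$ and $J\mu=a$. Define $Af=\int f\mu$, with adjoint $A^*b=b^T\mu$. Then $Af=\int a\,df$ whenever $\|f\|_+<\infty$. Let $\Pi$ denote averaging over the $n$ grid cells, and put
$$\Phi(b)=\mathcal R(\Pi A^*b),\qquad b\in\mathbb R^p.$$

### S1.1 Proof of Proposition 1

Likelihood ratios are invariant under a change of time scale, so we use $U$ as time. Since $U$ is uniform, $E\log p(U\mid x)$ is the mutual information $\mathcal I(\pi)$. Let $s(u,\theta)=E(e^{\theta^Tx_{-m}}1\{U>u\})$. Then
$$E\log p_{\theta,b}(U\mid x_{-m})=\int_0^1\{\log b(u)-b(u)s(u,\theta)\}\,du.$$
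The integrand is maximized by $b=1/s$. As $\int_0^1\log(1-u)\,du=-1$, the maximum is $\ell(\theta)$. Finally, $\ell(0)=0$. ∎

### S1.2 Proof of Proposition 2

By (1), $\int a\,dQ=AQ=E(xY)=-\beta$. This gives (5) and the second equality in (6).

Given $x$ and $Y>y$, the variable $(e^Y-e^y)e^\eta$ is standard exponential. Therefore
$$E\big[\{\log(e^Y-e^y)+\eta+\gamma\}1\{Y>y\}\big]=0.$$
Taking $y=Q(u)$ gives the first equality in (6). ∎

### S1.3 Proof of Proposition 3

Put $\Lambda_i=e^{h_i}$. Given the later gaps, the left side of equation $i$ in (9) is an increasing bijection from $\Lambda_{i+1}-\Lambda_i\in(0,\infty)$ onto $\mathbb R$. Solving for $i=n-1,\dots,0$ shows that $\mathcal R$ is well defined. Equation $i=0$ shows that it preserves the mean.

Let $S_i(h)$ be the left side of (9), with $S_n=0$. The inverse of $\mathcal R$ is $N_i(h)=S_{i-1}(h)-S_i(h)$. For $j>i$, put $c_{ij}=\Lambda_i/(\Lambda_j-\Lambda_i)\ge0$. This increases in $i$ and decreases in $j$, and $c_{0j}=0$. The derivative of $S_i$ in direction $g$ is
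$$r_i=D_i+\sum_{j>i}c_{ij}(g_j-g_i),\qquad D_i=\sum_{j>i}g_j.\tag{S4}$$

Consequently,
$$\frac{\partial N_i}{\partial h_j}=c_{i-1,j}-c_{ij}\le0\quad(j>i),\qquad \frac{\partial N_i}{\partial h_{i-1}}=-\sum_{j\ge i}c_{i-1,j}\le0,$$
and the other off-diagonal derivatives vanish. The rows of the Jacobian $N'$ sum to one because $N(h+t\mathbf 1)=N(h)+t\mathbf 1$. Its columns sum to one because $\sum_iN_i=\sum_ih_i$.

For large $t$ we can thus write $N'=(1+t)I-tP$ with $P$ doubly stochastic. Its inverse is $(1+t)^{-1}\sum_{k\ge0}\{tP/(1+t)\}^k$, which is doubly stochastic. So $\mathcal R$ is smooth, and by Jensen's inequality its Jacobian does not increase any $L^k$ norm.

It remains to show $\|g\|_-\le\|N'g\|_-=:\kappa$. We may assume $\sum g_j=0$. Then $D_0=D_n=r_0=0$ and $|r_i|\le w_i$, where $w_i=\kappa n\,\omega(i/n)$ is concave in $i$. Suppose that $D-w$ has a positive maximum at $i$, so that $0<i<n$. For every $l>i$,
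$$\frac{D_l-D_i}{l-i}\le\frac{w_l-w_i}{l-i}\le w_i-w_{i-1}\le D_i-D_{i-1}=-g_i.$$
This says that $\sum_{i<j\le l}(g_j-g_i)\ge0$. Since $c_{ij}$ is nonnegative and decreasing in $j$, summation by parts in (S4) gives $r_i\ge D_i>w_i$, a contradiction. Thus $D\le w$, and likewise $-D\le w$.

Integrating the Jacobian of $\mathcal R$ along the segment from $z'$ to $z$ completes the proof. ∎

### S1.4 Proof of Theorem 1

Run Step 2 with the deterministic input $\hat\Gamma_{ij}=\tilde\Gamma(i/n,j/n)$. Applying Lemma 4 to both models gives
$$\|Q-\tilde Q\|_-\le\|Q-\hat h\|_-+\|\hat h-\tilde Q\|_-\le C(\|\Gamma-\tilde\Gamma\|_\omega+n^{-1/2}).$$
Let $n\to\infty$ and apply Lemma 2 to obtain the first bound.

Let $A_m$ be the block of $A$ for modality $m$. By (5), $\sigma^2_{m|-m}=|A_mQ|^2$ and
$$\big|\tilde\sigma^2_{m|-m}-|A_m\tilde Q|^2\big|\le\|\tilde Q\|_+^2\big(\|\Gamma-\tilde\Gamma\|_\omega+\|\Gamma_{-m}-\tilde\Gamma_{-m}\|_\omega\big).$$
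Lemma 1 gives $\|\tilde Q\|_+\le C$ and $\big||A_mQ|^2-|A_m\tilde Q|^2\big|\le C\|Q-\tilde Q\|_-$. This proves the second bound.

If $\Gamma=\tilde\Gamma$, then $Q-\tilde Q$ is constant. The constant is zero because both functions integrate to $-\gamma$. Now (5) determines $\beta$. The law of $\eta$ is determined by (1), because the characteristic function of $G$ has no zeros. Finally, $\log\Lambda(t)=Q\{P(T\le t)\}$. ∎

### S1.5 Proof of Theorem 2

Define
$$\delta=\max_{1\le i,j<n}\frac{|\hat\Gamma_{ij}-\Gamma(i/n,j/n)|}{\omega(i/n)\omega(j/n)},\tag{S5}$$
and define $\delta_{-m}$ in the same way. Lemma 5 gives $E(\delta+\delta_{-m})\le C\epsilon_n$. Lemma 4 then gives $E\|\hat h-Q\|_-\le C\epsilon_n$.

The true law $\pi$ belongs to $\mathcal M$, so $\|Q_{\hat\pi}-Q\|_-\le2\|\hat h-Q\|_-+1/n$. The bound for $\hat H_{\rm all}$ follows from Lemma 2. As in the proof of Theorem 1,
$$|\hat\sigma^2_{m|-m}-\sigma^2_{m|-m}|\le B^2(\delta+\delta_{-m})+C\|\hat h-Q\|_-.$$
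Both $H_m$ and $\hat H_m$ lie in $[0,C]$. Proposition 1 and Lemma 6 therefore give the bound for $\hat H_m$.

If $\Sigma'$ is used, apply Lemma 5 with $\Omega=\Sigma'^{-1}$. Since $|a(u)|\le\omega(u)$, the kernel being estimated differs from $\Gamma$ by at most $2\zeta$ in $\|\cdot\|_\omega$. The same holds for $\Gamma_{-m}$. ∎

### S1.6 Proof of Theorem 3

Let $\eta=\sigma v^Tx_m$, with $|v|=1$ and $\sigma\le2$. Then $x_{-m}$ is independent of $(x_m,T)$, so $\theta_0=0$ and
$$H_{\rm all}=H_m=H_m^\circ=2\iota(\sigma^2),\qquad \sigma^2_{m|-m}=\sigma^2.$$
The entropy power inequality gives $\iota(s')-\iota(s)\ge c(s'-s)$ for $0\le s\le s'\le4$. It therefore suffices to separate two values of $\sigma^2$. Let $R$ be a large constant.

First compare $\sigma=1$ with $\sigma=1+\Delta$, where $\Delta=1/(R\sqrt n)$, using the same $v$ and baseline hazard. The Kullback–Leibler divergence between the samples is $n(e^{\Delta^2/2}-1)\le R^{-2}$. This gives the required separation when $p_m\le Rn$.

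Now let $d=p_m>Rn$. We use the second-moment method, as in Ingster, Tsybakov and Verzelen (2010), with the Hermite expansion used by Damian et al. (2024). Under the alternative, take $\sigma^2=R^{-1}\min(1,\sqrt d/n)$ and let $v$ be uniform on the sphere. Under the null, take $\beta=0$ and choose the baseline hazard so that $T$ has the same marginal law.

The likelihood ratio $L_v$ for one observation is the conditional density of $Z=v^Tx_m$ given $T$, relative to $N(0,1)$. Let $\mathsf h_k$ be the orthonormal Hermite polynomials, and put $\lambda_k=E\big([E\{\mathsf h_k(Z)\mid T\}]^2\big)\le1$. For $\rho=v^Tv'\in(-1,1)$,
$$E_0(L_vL_{v'})=1+\sum_{k\ge1}\lambda_k\rho^k.$$
Gaussian integration by parts gives $E(Z\mid Y)=\sigma E(1-e^G\mid Y)$, so $\lambda_1\le\sigma^2$. Hence
$$E_0(L_vL_{v'})\le1+\sigma^2|\rho|+\frac{\rho^2}{1-|\rho|}\le e^{\sigma^2|\rho|}(1-\rho^2)^{-2}.$$

For independent $v,v'$, the density of $\rho$ is $c_d(1-\rho^2)^{(d-3)/2}$, where $c_d\sim\sqrt{d/(2\pi)}$. The $\chi^2$ divergence of the mixture from the null thus satisfies
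$$1+\chi^2\le\frac{c_d}{c_{d-4n}}\,E\exp(n\sigma^2|\rho'|),$$
where $\rho'$ is the inner product in dimension $d-4n$. Since $\sqrt{d-4n}\,\rho'$ is uniformly sub-Gaussian, the right side tends to one as $R\to\infty$, uniformly in $n$ and $d>Rn$.

In both cases the total variation distance $\nu$ can be made arbitrarily small by fixing $R$ large. Le Cam's lemma gives the risk bound. Under the first hypothesis, an interval with uniform coverage $1-\alpha$ contains both target values with probability at least $1-2\alpha-\nu$. This gives the length bound. ∎

### S1.7 Proof of Theorem 4

**(a)** We may assume that $n$ is large. On the first half of the sample, compute the Kaplan–Meier estimator $\hat S_c$ of $S_c$. Let $r(t)$ be the number at risk, let $F_c=1-S_c$, and let $S_c^*$ be $S_c$ stopped at the last observed time.

By Duhamel's formula (Andersen et al., 1993, Section IV.3), $\hat S_c/S_c^*-1$ is a martingale with predictable variation at most
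$$\int_0^t\Big\{\frac{\hat S_c(s-)}{S_c^*(s)}\Big\}^2\frac{1\{r(s)>0\}}{r(s)}\frac{dF_c(s)}{S_c(s-)}.$$
Also $|S_c^*(t)-S_c(t)|\le\int_0^t1\{r(s)=0\}\,dF_c(s)$. Since $r(s)$ is binomial, Condition 4 gives
$$E\{\hat S_c(t)-S_c(t)\}^2\le C\int_0^tE\frac1{r(s)\vee1}\,dF_c(s)\le\frac Cn\int_0^t\frac{dF_c(s)}{P(T>s)}.$$
Integrating against the law $F_T$ of $T$ yields $E\int(\hat S_c-S_c)^2dF_T\le C/n$. This remains true after we replace $\hat S_c$ by $\max(\hat S_c,1/K)$.

In the second half, retain each uncensored subject with probability $1/\{K\hat S_c(T)\}$. Given the first half, each subject is retained with probability at least $K^{-2}$. The retained pairs $(x,T)$ are independent, with density proportional to $S_c(T)/\hat S_c(T)$ relative to the uncensored law. The $\chi^2$ divergence of one pair from that law is at most $C\int(\hat S_c-S_c)^2dF_T$.

Take the first $n'=\lfloor c_\alpha n\rfloor$ retained pairs. For small $c_\alpha$ they exist with probability $1-O(1/n)$. By Pinsker's inequality, their law is within $C\sqrt{c_\alpha}+O(1/n)$ in total variation of an uncensored sample. Apply Theorem 2 and Markov's inequality to this sample.

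**(b)** Let $u_0=1/(2K)$, and let $s(u,\theta)$ be as in Section S1.1. Define the distance $D$ between two models as the sum of the $L^1([0,u_0]^2)$ distances between their kernels $\Gamma$ and between their kernels $\Gamma_{-m}$. For the target $H_m$, add the $L^1$ distance between their functions $s$ on $[0,u_0]\times\{|\theta|\le K\}$. We show that each target is uniformly continuous in $D$, and then estimate the model in this distance.

*Continuation beyond $u_0$.* Consider the functions $f(u)=E\{g(x)1(U>u)\}$, over all models and all $g$ with $Eg^2\le C$. They are uniformly bounded and uniformly Hölder continuous. We claim that every uniform limit of them is real analytic on $(0,1)$.

Indeed, $f(u)=E\{g(x)\exp(-te^\eta)\}$, where $1-u=E\exp(-te^\eta)$. The first expectation is uniformly bounded and analytic on $\operatorname{Re}t>0$, so Montel's theorem applies. Along a subsequence the law of $\eta$ converges weakly. The second expectation then converges to an analytic bijection from $(0,\infty)$ onto $(0,1)$ with negative derivative. The limit of $f$ is therefore a composition of analytic functions.

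Take two sequences of models whose distance $D$ tends to zero. The claim applies to $\Gamma$ and $\Gamma_{-m}$ in each argument, and to $s$ in its first argument. These families are also jointly equicontinuous. Subsequential limits from the two sequences agree up to $u_0$, and hence everywhere. So their differences tend to zero uniformly.

Since $|\Gamma(u,v)|\le\{\omega(u)\omega(v)\}^{3/2}$, and likewise for $\Gamma_{-m}$, the kernel differences also vanish in $\|\cdot\|_\omega$. Theorem 1 now handles $H_{\rm all}$ and $\sigma^2_{m|-m}$. For $H_m$, the integrand of (3) is bounded by $C(1-u)^{-1/4}$ on $|\theta|\le K$, by (S7) below. The differences between the functions $\ell$ thus vanish uniformly on that ball, and Proposition 1 applies.

*The target $H_m^\circ$.* Put $\eta_{-m}=\eta-\xi$. By (5),
$$E(\eta_{-m}1\{U>u\})=-\int\Gamma_{-m}(u,v)\,dQ(v).$$
By Theorem 1 and Lemma 1, the differences in this function and in $Q$ vanish along the two sequences. Pass to subsequences on which the laws of $\eta_{-m}$ and $\xi$ converge. The two limits have the same law of $Y$ and the same $E(\eta_{-m}\mid Y)$. In each limit, $\eta_{-m}$, $\xi$ and $G$ are independent, so for $|t|<1$,
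$$\frac{E(\eta_{-m}e^{-tY})}{E(e^{-tY})}=\frac d{dt}\log Ee^{t\eta_{-m}}.$$
The limits therefore share the moment generating function of $\eta_{-m}$ near zero, and hence that of $\xi$.

Weak convergence in $\mathcal M$ implies $L^2$ convergence of $Q_\pi$, by Lemma 1(a) and dominated convergence. So (S1), Lemma 2 and Example 1 show that the differences in $H_m^\circ$ vanish.

*Estimation in $D$.* On the first half of the sample, let $\hat t_u$ be the Kaplan–Meier $u$-quantile of $T$, and put $\hat u=F_T(\hat t_u)$. The inequality of Bitouzé, Laurent and Massart (1999) gives $\sup_tS_c(t)|\hat F_T(t)-F_T(t)|=O_P(n^{-1/2})$, uniformly over distributions. Hence $\sup_{0<u\le u_0}|\hat u-u|\to0$ in probability, uniformly over the models.

On the second half, put $R_k(u)=1\{\min(T_k,T_k^c)>\hat t_u\}$, with $k$ indexing subjects. Estimate $\Gamma(u,v)$ by
$$(1-u)(1-v)\frac{\sum_{k\ne l}R_k(u)R_l(v)x_k^Tx_l}{\sum_{k\ne l}R_k(u)R_l(v)},$$
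truncated to $[-1,1]$ and set to zero if undefined. Given the first half,
$$E\{R_k(u)x_k\}=S_c(\hat t_u)a(\hat u),\qquad ER_k(u)=S_c(\hat t_u)(1-\hat u).$$
The latter is at least $c$ for all $u\le u_0$, with probability tending to one.

After division by the number of pairs, numerator and denominator are U-statistics with variance at most $C(1/n+p/n^2)$, because $E(x_k^Tx_l)^2=p$. The expected $L^1$ error therefore tends to zero uniformly. The same holds for $\Gamma_{-m}$. It also holds for $s$, estimated by $(1-u)$ times the mean of $e^{\theta^Tx_{-m}}$ over the risk set, truncated at a large constant.

Choose a model in the relevant class whose $L^1$ distance from these estimates is within $1/n$ of the infimum. A measurable choice can be made from a countable dense subset. Its distance $D$ from the true model tends to zero in probability, uniformly. Its target value is the required estimator. ∎

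## S2 Supporting Lemmas and Their Proofs

Put $L(u)=\log[e/\{u(1-u)\}]$ and $\varsigma(u)=(\log q)'\{Q(u)\}$.

**Lemma 1.** *Part (a) holds for every $\pi\in\mathcal M$, and parts (b) and (c) hold under Conditions 1 and 2.*

*(a) $Q'\ge1$, $|Q|+|\varsigma|+|\log Q'|\le CL$, and $\|Q\|_++\|\varsigma\|_+\le C$. Also*
$$\int_{\mathbb R}\{F(1-F)\}^{1/6}L(F)^2\,dy\le C.\tag{S6}$$

*(b) For unit $v$, $E\{(v^Tx)^2\mid U=u\}\le CL(u)$. Moreover $|(\mu\circ F)'|\le CL(F)^{3/2}$ and $|Af|\le C\|f\|_-$.*

*(c) The norm of $A:L^2(0,1)\to\mathbb R^p$ satisfies $\|A\|^2\le1-c$.*

**Proof.** Since $Ee^{|Y|/2}\le C$, we have $F(y)\{1-F(y)\}\le Ce^{-|y|/2}$. This gives $|Q|\le CL$, (S6) and $\|Q\|_+\le C$.

We use the following fact. Suppose that $\|X\|_k\le C\sqrt k$ for all $k\ge2$, and that a new probability measure has density at most $D$ relative to the original one. Under the new measure, $EX^2\le C\log(eD)$. To see this, bound the new $L^2$ norm by $D^{1/k}\|X\|_k$ and take $k=2+\log D$.

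Fix $y=Q(u)$ and put $W=e^{y+\eta}$. Then $q(y)=E(We^{-W})\le1$, so $Q'\ge1$. By Jensen's inequality,
$$q(y)=(1-u)E(W\mid Y>y)\ge(1-u)\exp\{y+E(\eta\mid Y>y)\}.$$
The fact with $D=1/(1-u)$ gives $\log\{1/q(y)\}\le CL(u)$.

The conditional law of $x$ given $Y=y$ has density $We^{-W}/q(y)\le1/q(y)$. The fact now gives the first claim of (b). Splitting at $W=w$ gives $E(W^2\mid Y=y)\le w^2+Ce^{-w/2}/q(y)$, and hence $E(W^2\mid Y=y)\le CL(u)^2$.

Differentiating the conditional density yields
$$(\log q)'=1-E(W\mid Y=y),\qquad (\log q)''=\operatorname{Var}(W\mid Y=y)-E(W\mid Y=y),$$
$$(\mu\circ F)'=-\operatorname{Cov}(x,W\mid Y=y).$$
These are bounded by $CL$, $CL^2$ and $CL^{3/2}$, respectively. For the last bound, apply Cauchy–Schwarz in each unit direction. By (S6), $\|\varsigma\|_++\|\mu\|_+\le C$. Then (S2) gives $|Af|\le C\|f\|_-$.

For (c), the Paley–Zygmund inequality gives $P(|v^Tx-t|\ge1/2)\ge c_0$ for all unit $v$ and real $t$. Choose $b$ with $P(|\eta|>b)\le c_0/2$. When $|\eta|\le b$, the density of $Y$ given $x$ is at least $c$ on $[0,1]$. Hence $E\{v^Tx-f(Y)\}^2\ge cc_0/8$ for every $f$. Taking $f(Y)=E(v^Tx\mid Y)$ gives $\|A^*v\|_2^2\le1-cc_0/8$. ∎

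**Lemma 2.** *For $\pi,\tilde\pi\in\mathcal M$, $|\mathcal I(\tilde\pi)-\mathcal I(\pi)|\le C\|Q_{\tilde\pi}-Q_\pi\|_-$.*

**Proof.** We use the displacement convexity argument of McCann (1997). Write $Q=Q_\pi$ and $\tilde Q=Q_{\tilde\pi}$. We have $\operatorname{Ent}(Y)=\int\log Q'$ and $(1/Q')'=\varsigma$. The function $1/Q'=q\circ Q$ vanishes at both endpoints. Hence $\int\varsigma=0$ and, by Lemma 1, $1/Q'(u)\le Cu(1-u)L(u)$.

Using $\log t\le t-1$ and integrating by parts,
$$\mathcal I(\tilde\pi)-\mathcal I(\pi)=\int\log\frac{\tilde Q'}{Q'}\le\int\frac{\tilde Q'-Q'}{Q'}=-\int(\tilde Q-Q)\varsigma\le\|\varsigma\|_+\|\tilde Q-Q\|_-.$$
Now exchange $\pi$ and $\tilde\pi$. ∎

**Lemma 3.** *Under Conditions 1 and 2, $\|\Phi(-\beta)-Q\|_-\le Cn^{-1/2}$.*

**Proof.** Let $u_i=i/(n+1)$ and $h_i=Q(u_i)$. For $0\le i<n$, the function $\varphi_i(v)=\log(e^{Q(v)}-e^{Q(u_i)})$ increases on $(u_i,1)$. Therefore
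$$\int_{u_i}^{u_n}\varphi_i\le\frac{S_i(h)}{n+1}\le\int_{u_{i+1}}^1\varphi_i.$$
Since $Q'\ge1$, we have $|\varphi_i(v)|\le CL(v)+\log\{2/(v-u_i)\}$. Its integral over any interval of length at most $1/n$ is $O(n^{-1}\log n)$. The same is true of $|\beta^T\mu|$. By (6), uniformly in $i$,
$$S_i(h)/n=-\beta^Ta(i/n)-\gamma(1-i/n)+O(n^{-1}\log n).$$

It follows that $JN(h)(i/n)=-\beta^Ta(i/n)+O(n^{-1}\log n)$. At interior grid points, $\omega\ge(2n)^{-1/3}$. Proposition 3 gives
$$\|h-\Phi(-\beta)\|_-\le\|N(h)+\Pi A^*\beta\|_-\le Cn^{-2/3}\log n.$$

Monotonicity and $|Q|\le CL$ give $\|h-Q\|_1\le Cn^{-1}\log n$. For $u<1/n$ we also have $|J(h-Q)(u)|\le CuL(u)$, and similarly near one. Thus $\|h-Q\|_-\le Cn^{-2/3}\log n$. ∎

**Lemma 4.** *Assume Conditions 1 and 2, and let $B=B(K)$ be sufficiently large. For any input array $\hat\Gamma$, with $\delta$ as in (S5), Step 2 gives $\|\hat h-Q\|_-\le C(\delta+n^{-1/2})$.*

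**Proof.** By (9), $\mathcal R$ maps the vector $(\log\{(n+1-i)/n\})_i$ to $(\log(i/n))_i$. Both have bounded $L^4$ norm. Also $\|\Pi A^*b\|_4\le\|b^Tx\|_4\le2K|b|$. Proposition 3 and (S3) give $\|\Phi(b)\|_+\le C(1+|b|)$. Choose $B$ so that $\Phi(b)\in\mathcal H$ whenever $|b|\le2K$.

Put $\delta'=\delta+n^{-1/2}$, $b_k=Ah^{(k)}$ and $e_k=|b_k+\beta|$. Then $e_0\le K$. Suppose that $e_k\le K$, so that $\Phi(b_k)\in\mathcal H$. The definitions give
$$\|\hat Z(h^{(k)})-\Pi A^*b_k\|_-\le\delta\|h^{(k)}\|_+\le B\delta.$$
By Proposition 3 and (10), $\|h^{(k+1)}-\Phi(b_k)\|_-\le2B\delta$.

Now write
$$h^{(k+1)}-Q=\{h^{(k+1)}-\Phi(b_k)\}+\{\Phi(b_k)-\Phi(-\beta)\}+\{\Phi(-\beta)-Q\}.$$
The first and third terms are at most $C\delta'$ in $\|\cdot\|_-$, using Lemma 3. The second is at most $\|A\|e_k$ in $L^2$, by Proposition 3. Since $AQ=-\beta$, Lemma 1 and (S1) give
$$e_{k+1}\le(1-c_1)e_k+C_1\delta',\qquad \|h^{(k+1)}-Q\|_-\le e_k+C\delta'.$$

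If $C_1\delta'\le c_1$, then $e_{k+1}\le K$ and the induction continues. It yields $e_k\le K(1-c_1)^k+C\delta'$, which proves the claim. If $C_1\delta'>c_1$, the claim follows from $\|\hat h-Q\|_-\le B+\|Q\|_+$. ∎

**Lemma 5.** *Under Conditions 1 and 2, $E\delta\le C\epsilon_n$. The same holds if the inner product in both $\hat\Gamma$ and $\Gamma$ is given by any fixed symmetric matrix $\Omega$ of operator norm at most two.*

**Proof.** We write the proof for $\Omega=I$; a general $\Omega$ changes only the constants. Condition on the ordered ranks $U_{(k)}$. The $x_{(k)}$ are then independent with means $\mu_k=\mu(U_{(k)})$. Put $e_k=x_{(k)}-\mu_k$ and $L_k=L(U_{(k)})$. By Lemma 1, $|\mu_k|^2$ and the operator norm of $\operatorname{Cov}(e_k)$ are at most $CL_k$.

*Fluctuations.* Call $\{1,\dots,i\}$ and $\{i,\dots,n\}$ end segments. For two end segments, let
$$X(I,I')=\sum_{k\in I,\ l\in I',\ k\ne l}\big(x_{(k)}^Tx_{(l)}-\mu_k^T\mu_l\big),\qquad b(I)=\sum_{k\in I}L_k.$$
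Fix end segments $I_0,I_0'$, and maximize over segments $I\subset I_0$ and $I'\subset I_0'$ anchored at the same ends.

The terms $e_k^T\mu_l$ contribute at most $\sum_{l\in I_0'}\max_I|\sum_{k\in I\setminus\{l\}}e_k^T\mu_l|$. By Doob's inequality and Cauchy–Schwarz, this has conditional mean at most $C\{n\,b(I_0)b(I_0')\}^{1/2}$. The terms $\mu_k^Te_l$ are handled symmetrically.

For the terms $e_k^Te_l$, decoupling replaces the second factors by an independent copy, at the cost of a universal factor in the expected maximum (de la Peña and Giné, 1999, Theorem 3.1.1). The decoupled sum is a martingale in each segment length, given the other sequence. Apply Doob's $L^2$ inequality once in each index. Since $E(e_k^Te_l')^2\le CpL_kL_l$ conditionally, the result is $C\{p\,b(I_0)b(I_0')\}^{1/2}$.

Hölder's inequality and $\int L^6<\infty$ give $Eb(I)\le Cn(|I|/n)^{5/6}$. Therefore
$$E\max_{I,I'}n^{-2}|X(I,I')|\le C\epsilon_n\big(|I_0||I_0'|/n^2\big)^{5/12}.$$
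Since $5/12>1/3$, summation over dyadic segment sizes gives
$$E\max_{I,I'}\frac{n^{-2}|X(I,I')|}{(|I||I'|/n^2)^{1/3}}\le C\epsilon_n,$$
now over all end segments. Each $\phi_{i/n}$ equals $\pm\{1_I-(|I|/n)\mathbf 1\}$ for an end segment of size $\min(i,n-i)$. So the fluctuations contribute at most $C\epsilon_n$ to $E\delta$.

*Conditional mean.* Let $\hat\mu$ be the step function with values $\mu_k$. The conditional mean of $\hat\Gamma_{ij}$ is
$$J\hat\mu(i/n)^TJ\hat\mu(j/n)-n^{-1}\int\phi_{i/n}\phi_{j/n}|\hat\mu|^2.$$
By Hölder's inequality with three $L^3$ norms, the last term contributes at most $C/n$ to $E\delta$.

Let $F_n$ be the empirical distribution function of the $Y_i$. By (S1) and Fubini's theorem,
$$\|\hat\mu-\mu\|_-\le\int|(\mu\circ F)'(y)|\,\Big|\int_{F(y)}^{F_n(y)}\frac{du}{\omega(u)}\Big|\,dy\le C\int\frac{L(F)^{3/2}|F_n-F|}{\omega(F)}\,dy.$$
The last step uses $1/\omega(u)\le2\{u^{-1/3}+(1-u)^{-1/3}\}$ and $|s^{2/3}-t^{2/3}|\le|s-t|t^{-1/3}$. Minkowski's inequality and (S6) give $E\|\hat\mu-\mu\|_-^2\le C/n$.

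The first term of the conditional mean thus contributes at most
$$E\{\|\hat\mu-\mu\|_-(\|\hat\mu\|_-+\|\mu\|_-)\}\le Cn^{-1/2}.\qquad∎$$

**Lemma 6.** *Assume Conditions 1–3, and let $d=p_{-m}\ge1$. There is an event $\mathcal E$ with $P(\mathcal E^c)\le Cd/n$ such that*
$$E\big\{|\sup_\theta\ell_n(\theta)-\ell(\theta_0)|\,1_{\mathcal E}\big\}\le C(n^{-1/2}+d/n).$$

**Proof.** Write $z=x_{-m}$, $V=e^{\theta_0^Tz}$ and $\psi(u,\theta)=\log E(e^{\theta^Tz}\mid U>u)$. Let $P_i$ denote the average over the subjects of rank at least $i$. Then
$$\ell_n(\theta)=\theta^T\bar z-n^{-1}\sum_{i=1}^n\log P_ie^{\theta^Tz}.$$
For any fixed $k$ and $\kappa>0$, Hölder's inequality gives, for each coordinate $z_r$ and $|\theta|\le K+1$,
$$E\big(e^{k|\theta^Tz|}+|z_r|^k\mid U>u\big)\le C_{k,\kappa}(1-u)^{-\kappa}.\tag{S7}$$
In particular, $|\psi|+|\partial_r\psi|\le C(1-u)^{-1/4}$. We may thus differentiate (3) under the integral, and $\int\nabla\psi(u,\theta_0)\,du=0$.

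*Value and gradient at $\theta_0$.* Put $U_{(0)}=0$. Given $U_{(i-1)}=u$, the risk set is an independent sample of size $k=n-i+1$ from the law conditional on $U>u$. Using $1/P_iV\le P_i(V^{-1})$,
$$|\log P_iV-\psi|\le|P_iV-e^\psi|\{P_i(V^{-1})+e^{-\psi}\},$$
$$\Big|\frac{P_i(Vz_r)}{P_iV}-\partial_r\psi\Big|\le\big|P_i\{V(z_r-\partial_r\psi)\}\big|\,P_i(V^{-1}).$$
The first factor on each right side is a centered sample mean. By its fourth moment, Cauchy–Schwarz and (S7), both errors have conditional $L^2$ norm at most $Ck^{-1/2}(1-u)^{-1/4}$.

Since $E(1-U_{(i-1)})^{-1}=n/k$, the unconditional norms are at most $Cn^{1/4}k^{-3/4}$. Their average over $i$ is $O(n^{-1/2})$. For $f=\psi(\cdot,\theta_0)$ or $f=\partial_r\psi(\cdot,\theta_0)$,
$$n^{-1}\sum_if(U_{(i-1)})=n^{-1}\sum_if(U_i)+n^{-1}\{f(0)-f(U_{(n)})\},$$
which is within $Cn^{-1/2}$ of $\int f$ in $L^2$. Hence
$$E\{\ell_n(\theta_0)-\ell(\theta_0)\}^2\le C/n,\qquad E|\nabla\ell_n(\theta_0)|^2\le Cd/n.\tag{S8}$$

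*Curvature.* Let $w_{ij}=V_{(j)}/\sum_{l\ge i}V_{(l)}$, $\bar z_i=\sum_{j\ge i}w_{ij}z_{(j)}$ and $\chi(t)=e^t-1-t\ge0$. Then
$$\ell_n(\theta_0+\Delta)-\ell_n(\theta_0)=\Delta^T\nabla\ell_n(\theta_0)-\frac1n\sum_i\log\Big[1+\sum_{j\ge i}w_{ij}\chi\{\Delta^T(z_{(j)}-\bar z_i)\}\Big].$$

The Paley–Zygmund argument of Lemma 1(c) gives constants $c_1,c_2$ such that
$$P\big(|v^Tz-t|\ge1/2,\ V\ge c_1,\ U>1/2\big)\ge c_2$$
for all unit $v$ and real $t$. These sets form a VC class of dimension $O(d)$. Their maximal empirical deviation has second moment at most $Cd/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

Thus, except with probability $Cd/n$, each such set contains at least $c_2n/2$ subjects, $\sum_jV_j\le Cn$, and $U_{(\lceil n/4\rceil)}\le1/2$. On this event, each logarithm with $i\le\lceil n/4\rceil$ is at least $c|\Delta|^2$ for $|\Delta|\le1$. So, on the unit ball,
$$\ell_n(\theta_0+\Delta)-\ell_n(\theta_0)\le|\Delta|\,|\nabla\ell_n(\theta_0)|-c_3|\Delta|^2.$$

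Let $\mathcal E$ be this event intersected with $\{|\nabla\ell_n(\theta_0)|<c_3\}$. By (S8), $P(\mathcal E^c)\le Cd/n$. On $\mathcal E$, concavity confines the maximum to the unit ball, and
$$0\le\sup_\theta\ell_n(\theta)-\ell_n(\theta_0)\le|\nabla\ell_n(\theta_0)|^2/(4c_3).$$
A final application of (S8) completes the proof. ∎
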